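# Logarithmic and Hölder dependence on the starting point in hybrid algorithms for the split equality problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chuang and Du obtained two hybrid algorithms for the split equality problem by adding an adaptive correction step to the projected Landweber algorithm and to the alternating CQ-algorithm. Without the correction, the computed solution is a Lipschitz function of the starting point. We study how much of this stability survives, for operators of norm at most one, a constant step size $\rho$, and starting points at bounded distance from the solution set. For the hybrid projected Landweber algorithm with small $\rho$, the limit is Hölder continuous, and the best exponent valid for all problems is $1-\Theta(\rho)$. For the hybrid alternating CQ-algorithm with $\rho\le1/5$, a perturbation of size $\varepsilon$ moves the limit by $O(1/\log(1/\varepsilon))$, and polyhedra in $\mathbb R^3$ attain this order. For each such $\rho$, a single compact convex set in $\mathbb R^4$ rules out every Hölder exponent. We apply the results to the split feasibility problem and to a linear inverse problem.

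**MSC:** 47J25; 65K10; 90C25

**Keywords:** split equality problem; alternating CQ-algorithm; projection and contraction method; stability; modulus of continuity

## 1 Introduction

Throughout, $H_1,H_2,H_3$ are real Hilbert spaces. We write $P_C$ for the metric projection onto a closed convex set $C$, and $N_C$ for its normal cone. Given nonempty closed convex sets $C\subset H_1$, $Q\subset H_2$ and bounded linear operators $A:H_1\to H_3$, $B:H_2\to H_3$, the split equality problem is

$$\text{(SEP)}\quad\text{find }x\in C,\ y\in Q\text{ with }Ax=By.$$

Its solution set $\Omega$ is always assumed to be nonempty. With a constant step size $\rho>0$, Moudafi's alternating CQ-algorithm [2] replaces $(x,y)$ by

$$\text{(ACQA)}\quad u=P_C[x-\rho A^*(Ax-By)],\qquad v=P_Q[y+\rho B^*(Au-By)].$$

The projected Landweber algorithm of Byrne and Moudafi [3] uses instead

$$\text{(PLA)}\quad u=P_C[x-\rho A^*(Ax-By)],\qquad v=P_Q[y+\rho B^*(Ax-By)].$$

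Chuang and Du [1] took either step as a predictor and added a correction with an adaptive length $\alpha_n$. Such corrections go back to the projection and contraction methods of He [4] and of Solodov and Tseng [5]; see [6] for a general framework. By [1], both hybrid algorithms are Fejér monotone and converge weakly to a solution.

Which solution is found depends on the starting point $z$. We denote it by $\Lambda z$. For (PLA) and (ACQA) the map $\Lambda$ is Lipschitz (Remark 2.2), so one would like to add the same conclusion to the theorems of [1].

Earlier stability results do not settle this. Dong *et al.* [7] showed that projection and contraction methods still converge under summable perturbations, which does not say how far the limit moves. Huong, Xu and Yen [8] studied the dependence of the solution set on the data. The closest lower bound known to us is due to Attia and Koren [9], who showed that two runs of Nesterov's method can separate exponentially fast. Their mechanism is momentum, which the hybrid algorithms do not have. We know of no earlier determination of the modulus of continuity of $\Lambda$ for a projection and contraction method.

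Fix $\rho$, and let $\omega_1(\varepsilon)$ be the supremum of $\|\Lambda z-\Lambda z'\|$ for the hybrid projected Landweber algorithm, taken over all problems and points with

$$\|A\|,\|B\|\le1,\qquad \operatorname{dist}(z,\Omega)\le1,\qquad\|z-z'\|\le\varepsilon .$$

Define $\omega_2(\varepsilon)$ in the same way for the hybrid alternating CQ-algorithm. In this paper we prove that, for $0<\varepsilon\le1/2$,

$$\varepsilon^{1-c_1\rho}\lesssim\omega_1(\varepsilon)\lesssim\varepsilon^{1-c_2\rho}\quad(0<\rho\le\rho_0),\qquad\qquad \omega_2(\varepsilon)\asymp\frac1{\log(1/\varepsilon)}\quad(0<\rho\le\tfrac15).$$

Here $c_1,c_2,\rho_0>0$ are absolute constants, and the implied constants depend only on $\rho$. Thus neither theorem of [1] can be improved to Lipschitz dependence, however small the step size is. Moreover, the two algorithms have different orders of stability, although their convergence proofs are nearly identical. Section 3 treats the split feasibility problem and the linear inverse problem.

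## 2 Main results

Put $S=C\times Q$ and $G(x,y)=Ax-By$. Let $\Phi(z)=\frac\rho2\|Gz\|^2$ for $z\in S$, and $\Phi(z)=+\infty$ otherwise. With a constant step size, the algorithms of [1] read as follows.

**Algorithm 2.1** (hybrid projected Landweber) Let $U=G^*G$ and $K=I-\rho U$. Start from $z_0\in H_1\times H_2$.

Step 1. Compute $w_n=(u_n,v_n)$ from $z_n$ by (PLA).

Step 2. Put $e_n=z_n-w_n$ and

$$D_n=Ke_n,\qquad\alpha_n=\frac{\langle e_n,D_n\rangle}{\|D_n\|^2},\qquad z_{n+1}=P_S(z_n-\alpha_nD_n).$$

**Algorithm 2.2** (hybrid alternating CQ) Proceed in the same way, with (ACQA) in Step 1 and

$$U=\begin{pmatrix}A^*A&-A^*B\\0&B^*B\end{pmatrix}.$$

We write $w,e,D$ for these quantities at a general point $z$, and use primes for a second point. Set

$$\alpha(D)=\langle K^{-1}D,D\rangle/\|D\|^2,\qquad\alpha(0)=1,\qquad F(D)=\alpha(D)D.$$

One iteration is then $Tz=P_S(z-F(D))$.

**Remark 2.1** We always assume that $\rho\|U\|\le q$ for some $q\in(0,1)$. The step size tests of [1] read $\rho^2\|Ue_n\|^2\le\delta\|e_n\|^2$, so they hold with $\delta=q^2$. Also $\rho\max\{\|A\|^2,\|B\|^2\}<1$. Under these conditions, [1, Theorems 2.1 and 2.2] state that $z_n$ converges weakly to a point $\Lambda z_0\in\Omega$. If $\|A\|,\|B\|\le1$, then $\|U\|\le2$ for Algorithm 2.1 and $\|U\|\le(1+\sqrt5)/2$ for Algorithm 2.2.

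Let $\overline\alpha=1/(1-q)$. Let $\underline\alpha=1$ for Algorithm 2.1 and $\underline\alpha=1/(1+q)$ for Algorithm 2.2. The first lemma collects routine facts.

**Lemma 2.1** *For both algorithms:*

(i) *$D\in\partial\Phi(w)=\rho G^*Gw+N_S(w)$, and $D=0$ if and only if $z\in\Omega$;*

(ii) *$\|K^{-1}\|\le\overline\alpha$ and $\underline\alpha\le\alpha(D)\le\overline\alpha$;*

(iii) *$\langle D-D',z-z'\rangle\ge\langle D-D',w-w'\rangle+\underline\alpha\|D-D'\|^2$, and $\langle D-D',w-w'\rangle\ge\rho\|G(w-w')\|^2$;*

(iv) *the maps $z\mapsto z-F(D)$ and $T$ are $(1+3\overline\alpha/\underline\alpha)$-Lipschitz.*

*Proof* The two components of $D-\rho G^*Gw$ are the differences between the points projected in Step 1 and their projections. This gives (i).

The upper bounds in (ii) are clear, and $K^{-1}\ge I$ for Algorithm 2.1. In general, $f=\rho Ue$ satisfies $\|f\|\le q\|e\|$, so

$$(1+q)\langle e,Ke\rangle-\|Ke\|^2=q\|e\|^2+(1-q)\langle e,f\rangle-\|f\|^2\ge0.$$

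Part (iii) follows from (i), (ii) and $z=w+K^{-1}D$. It shows that $z\mapsto D$ is $1/\underline\alpha$-Lipschitz.

Finally, write $\hat D=D/\|D\|$. If $0<\|D'\|\le\|D\|$, projection onto the ball of radius $\|D'\|$ gives

$$\|D'\|\,\|\hat D-\hat D'\|\le\|D-D'\|.\tag{2.1}$$

Since $|\alpha(D)-\alpha(D')|\le2\overline\alpha\|\hat D-\hat D'\|$, the map $F$ is $3\overline\alpha$-Lipschitz. This proves (iv). □

**Remark 2.2** The map (PLA) is nonexpansive for $\rho\|G\|^2\le2$. For (ACQA) with $\rho\max\{\|A\|^2,\|B\|^2\}<1$, the estimate of [2] applies to the differences $x,y,u,v$ of two runs:

$$\|u\|^2\le\|x\|^2-\rho\|Ax\|^2+\rho\|By\|^2,\qquad\|v\|^2\le\|y\|^2-\rho\|By\|^2+\rho\|Au\|^2.$$

Hence $\|x\|^2-\rho\|Ax\|^2+\|y\|^2$ does not increase, and both uncorrected algorithms have Lipschitz limit maps. By Lemma 2.1(iii), replacing $\alpha_n$ by $1$ also makes $T$ nonexpansive. The instability found below is therefore caused by the adaptive length $\alpha_n$.

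In the next two lemmas we assume that $\overline\alpha<2\underline\alpha$. This means $q<1/2$ for Algorithm 2.1 and $q<1/3$ for Algorithm 2.2, and it makes $T$ $7$-Lipschitz. In these lemmas and in Theorems 2.1 and 2.3, implied constants depend only on $q$.

Let $\Delta$ denote the forward difference. Define $V_n$, $\nu_{n+1}\in N_S(z_{n+1})$ and, for $n\ge1$, $g_n$ and $E_n$ by

$$-\Delta z_n/\alpha_n=V_n=D_n+\nu_{n+1},\qquad g_n=D_n+\nu_n,$$

$$E_n=\langle\Delta\nu_n,\Delta z_n\rangle+\langle\Delta D_n,\Delta w_n\rangle+\|\Delta D_n\|^2 .$$

Each term of $E_n$ is nonnegative.

**Lemma 2.2** *Let $\overline\alpha<2\underline\alpha$ and $\operatorname{dist}(z_0,\Omega)\le R$. Then, for $n\ge1$,*

$$\|g_{n+1}\|\le\|V_n\|\le\|g_n\|,\qquad\|V_n\|\le\|D_n\|\le2\|g_n\|,$$

$$E_n\lesssim\|g_n\|^2-\|g_{n+1}\|^2,\qquad\|g_n\|\lesssim R/n.$$

*Proof* From $g_n=V_n-\Delta\nu_n$ and $g_{n+1}=V_n+\Delta D_n$ we get

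$$\begin{aligned}\|g_n\|^2-\|V_n\|^2&=\tfrac2{\alpha_n}\langle\Delta\nu_n,\Delta z_n\rangle+\|\Delta\nu_n\|^2,\\ \|V_n\|^2-\|g_{n+1}\|^2&=\tfrac2{\alpha_n}\langle\Delta D_n,\Delta z_n\rangle-\|\Delta D_n\|^2.\end{aligned}\tag{2.2}$$

Lemma 2.1(iii) and $2\underline\alpha/\overline\alpha>1$ now give the first and third assertions.

Since $z_n\in S$, we have $\langle D_n,V_n\rangle\ge\|V_n\|^2$. Since $w_n\in S$, we have

$$\underline\alpha\|D_n\|^2\le\langle D_n,e_n\rangle\le\langle g_n,e_n\rangle\le\overline\alpha\|g_n\|\|D_n\|.$$

These two facts give the second assertion.

For $z^*\in\Omega$, the projection inequality and $\langle D_n,w_n-z^*\rangle\ge\Phi(w_n)$ yield

$$\|z_{n+1}-z^*\|^2\le\|z_n-z^*\|^2-2\alpha_n\Phi(w_n)-\alpha_n^2\bigl(\|D_n\|^2+\|\nu_{n+1}\|^2\bigr).\tag{2.3}$$

This inequality holds for every $q<1$. It implies $\sum_{n\ge1}(\Phi(w_n)+\|g_n\|^2)\lesssim R^2$.

Next, by Lemma 2.1(i) and $\|D_{n+1}\|\le2\|V_n\|$,

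$$\Phi(w_n)-\Phi(w_{n+1})\ge\langle D_{n+1},\alpha_nV_n+K^{-1}\Delta D_n\rangle\ge\underline\alpha\|V_n\|^2-3\overline\alpha\|V_n\|\|\Delta D_n\|.$$

So, for a sufficiently large $c=c(q)$, the sequence $\Psi_n=\Phi(w_n)+c\|g_n\|^2$ satisfies

$$\Psi_n-\Psi_{n+1}\ge\tfrac12\underline\alpha\|g_{n+1}\|^2 .$$

Thus $n\Psi_n\le\sum_{j\ge1}\Psi_j\lesssim R^2$ and $n\|g_{2n}\|^2\lesssim\Psi_n$. The last assertion follows. □

Two runs use different lengths $\alpha_n$, so we compare them after a change of time. The argument adapts the interpolation technique of Nochetto, Savaré and Verdi [10].

**Lemma 2.3** *Let $\overline\alpha<2\underline\alpha$. For any two runs and any $m\ge1$,*

$$\|\Lambda z_0-\Lambda z_0'\|\lesssim\|z_m-z_m'\|+\|g_m\|+\|g_m'\|.$$

*Proof* Let $Z(t)$, $t\ge0$, start at $z_m$ and traverse each segment $[z_n,z_{n+1}]$, $n\ge m$, in time $\alpha_n$ with velocity $-V_n$. Define $Z'(t)$ likewise for the second run. Both curves lie in $S$.

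At a time when $Z=z_n+r\Delta z_n$ and $Z'=z_j'+r'\Delta z_j'$ with $r,r'\in(0,1)$,

$$\tfrac12\tfrac d{dt}\|Z-Z'\|^2=\langle V_n-V_j',Z'-Z\rangle .$$

For the normal part of $V_n$ we have

$$\langle\nu_{n+1},Z'-Z\rangle\le(1-r)\langle\nu_{n+1},\Delta z_n\rangle\le\langle\Delta\nu_n,\Delta z_n\rangle\le E_n .$$

Put $W=w_n+r\Delta w_n$, so that $Z=W+K^{-1}(D_n+r\Delta D_n)$, and define $W'$ likewise. Convexity gives $\Phi(W)\le\Phi(w_n)+r\langle D_{n+1},\Delta w_n\rangle$. Hence

$$\langle D_n,W'-W\rangle\le\Phi(W')-\Phi(w_n)-r\langle D_n,\Delta w_n\rangle\le\Phi(W')-\Phi(W)+E_n .$$

Add the corresponding inequalities for the second run. The values of $\Phi$ cancel. With $X=D_n-D_j'$, the remaining term is

$$-\langle X,K^{-1}(X+r\Delta D_n-r'\Delta D_j')\rangle\le-\underline\alpha\|X\|^2+\overline\alpha\|X\|\bigl(\|\Delta D_n\|+\|\Delta D_j'\|\bigr)\lesssim E_n+E_j'.$$

Integration and Lemma 2.2 give

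$$\|Z(t)-Z'(t)\|^2\lesssim\|z_m-z_m'\|^2+\|g_m\|^2+\|g_m'\|^2.$$

Let $t\to\infty$ and use the weak lower semicontinuity of the norm. □

### 2.1 A family of polyhedral problems

Both lower bounds use the following construction. One run slides down a convex ramp of small slope. At each of its first $N$ predictors we fold the ramp slightly along an edge of our choice. This leaves the run unchanged and forces the predictor of a nearby run onto the edge. The idea of building the example step by step along two runs also appears in [9].

Let $0<\rho<1/2$ and $a\in\{0,1\}$, and take

$$H_1=\mathbb R^3,\quad H_2=Q=\mathbb R,\quad H_3=\mathbb R^2,\quad A(\xi,\chi,h)=(a\chi,h),\quad By=(y,0).\tag{2.4}$$

Then $\|A\|=\|B\|=1$. We run Algorithm 2.2, for which we may take $q=0.81$. If $a=0$, then $B^*A=0$ and the two algorithms coincide.

Write $z=(\xi,\chi,h,y)$, $\bar z=(\xi,\chi)$ and $\mathbf i=(1,0,0,0)$. We have $U\mathbf i=U^*\mathbf i=0$ and

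$$Ke=\bigl(e_\xi,\ e_\chi-a\rho(e_\chi-e_y),\ (1-\rho)e_h,\ (1-\rho)e_y\bigr).\tag{2.5}$$

From now on, constants in $O(\cdot)$ are absolute, and $\eta>0$ is a sufficiently small absolute constant.

Fix $b\in[0,a\eta]$ and put $s(z)=\xi+b\chi$. A *ramp* is a function $\ell=\theta s+\text{const}$ with $0<\theta\le\rho\eta^2$. For a point $z$ with $h>0$, define

$$\sigma=\rho\theta h,\qquad\beta=\frac{h-\ell(z)}{\theta\sigma},\qquad\gamma=\frac{\rho(a\chi-y)}\sigma,\qquad\gamma_*=-b\,\frac{1-2\rho+2\rho^2}{2(1-\rho)^2}\in[-\eta,0].$$

We call $z$ *regular* for $\ell$ if $h>0$, $0\le\beta\le2$ and $|\gamma-\gamma_*|\le\eta$.

A *face step* is the map $z\mapsto z^+=z-F(D)$ computed with $C=\{h\ge\ell\}$. An *edge step* is the same map with $C$ replaced by a line in the plane $\{h=\ell\}$. Neither includes the final projection.

**Lemma 2.4** (i) *Suppose that the predictor of a step lies in $\{h=\ell\}$. Suppose also that $e=\sigma(\mathbf i+O(\eta))$ and $h-\ell(z)=\beta\theta\sigma$ for some numbers $\sigma>0$ and $\beta\in[0,2]$. Then*

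$$z^+=z-\sigma(\mathbf i+O(\eta))=w+O(\rho\eta\sigma),\qquad h^+-\ell(z^+)=(1+O(\eta))\rho(1+\beta)\theta\sigma.$$

(ii) *A face step from a regular point satisfies the assumptions of* (i). *Moreover, $z^+$ is regular, and*

$$e/\sigma=\bigl(1,\ b+a\gamma,\ 0,\ a\rho(b+\gamma)-\gamma\bigr)+O(\theta),\tag{2.6}$$

$$h^+=(1+O(\theta^2))h,\qquad|\gamma^+-\gamma_*|\le(1-\rho/3)|\gamma-\gamma_*|+O(\theta).$$

*Proof* (i) Since $U\mathbf i=0$, we have $D-e=O(\rho\eta\sigma)$ and $\alpha=1+O(\rho\eta)$. This gives the formulas for $z^+$. Since the predictor lies in the plane, $e_h=\beta\theta\sigma+\theta s(e)$. Therefore

$$h^+-\ell(z^+)=(1-\alpha(1-\rho))\beta\theta\sigma+\alpha\theta\bigl(\rho s(e)+s(D-e)\bigr),$$

which has the asserted form.

(ii) The point to be projected is $\tilde x=(\xi,\chi-a\gamma\sigma,(1-\rho)h)$, and

$$\theta\bigl(\ell(\tilde x)-(1-\rho)h\bigr)=\sigma\bigl(1-\theta^2(\beta+ab\gamma)\bigr)>0 .$$

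Hence $u$ lies in the plane, and

$$\tilde x-u=\lambda(\theta,b\theta,-1),\qquad\theta\lambda=(1+O(\theta^2))\sigma.\tag{2.7}$$

This determines $e_\xi$ and $e_\chi$. Also $e_y=a\rho e_\chi-\gamma\sigma$ and $e_h=O(\theta\sigma)=O(\theta^2h)$. This proves (2.6) and the formula for $h^+$.

By (2.5) and (2.6),

$$aD_\chi-D_y=\sigma\bigl(k(\gamma-\gamma_*)+O(\theta)\bigr),$$

where $k=2(1-\rho)^2$ if $a=1$ and $k=1-\rho$ if $a=0$. Thus

$$\gamma^+-\gamma_*=(1-\alpha\rho k)(\gamma-\gamma_*)+O(\theta),\qquad \rho/3\le\alpha\rho k\le1 .$$

Finally, $z^+$ is regular because $\theta\le\rho\eta^2$ and $\rho(1+\beta)\le3/2$. □

We now define two sequences. The data are an integer $N\ge1$, numbers $\mu_k\in[0,\eta]$ and unit vectors $t_k\in\mathbb R^2$ for $0\le k<N$, and a vector $d_0$ with zero $h$-component. Start with a point $z_0$ that is regular for a ramp $\ell_0$ and has $\sigma_0=\beta_0=1$. The values $\theta_0$ and $\gamma_0$ may be prescribed.

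*The first sequence.* Obtain $w_k$ and $z_{k+1}$ from $z_k$ by a face step for $\ell_k$. For $k<N$, let $\ell_{k+1}$ have slope $\theta_{k+1}=(1-\mu_k)\theta_k$ and agree with $\ell_k$ where $s$ equals

$$s_k:=s(w_k)-\sigma_k/2.$$

For $k\ge N$, let $\ell_k=\ell_N$. The quantities $\sigma_k,\beta_k,\gamma_k$ refer to the pair $(z_k,\ell_k)$.

If $k<N$ and $z_k$ is regular, the change of ramp increases $h-\ell$ at $z_{k+1}$ by $\mu_k\theta_k\sigma_k(\frac12+O(\eta))$. Hence Lemma 2.4 gives

$$\begin{gathered}\sigma_{k+1}=(1-\mu_k)(1+O(\theta_k^2))\sigma_k,\qquad0\le\beta_{k+1}\le7/4,\\|\gamma_{k+1}-\gamma_*|\le(1-\rho/3)|\gamma_k-\gamma_*|+O(\theta_k+\mu_k).\end{gathered}\tag{2.8}$$

*The second sequence.* Let $z_0'=z_0+d_0$. For $k<N$, take an edge step for the line $\mathcal E_k\subset\{h=\ell_k\}$ that passes through $u_k$ and has direction $t_k$ in the coordinates $(\xi,\chi)$. For $k\ge N$, take face steps for $\ell_N$. Put $d_k=z_k'-z_k$.

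Let $H(t)$ be the linear map $z\mapsto D$ for the horizontal line $C=\mathbb R(t,0)$. For $\mathcal E_k$, the map $z\mapsto D$ is affine, has linear part $H(t_k)+O(\theta_k)$, and sends $z_k$ to $D_k$. The map $F$ is smooth away from $0$ and positively homogeneous. So, if $k<N$, $z_k$ is regular and $\|d_k\|\le\eta\sigma_k$, then

$$d_{k+1}=\bigl[I-F'(D_k)H(t_k)+O(\theta_k+\|d_k\|/\sigma_k)\bigr]d_k,\tag{2.9}$$

where the derivative of $F$ is

$$F'(D)Y=\alpha(D)Y+\langle\nabla\alpha(D),Y\rangle D.$$

Whenever $k<N$ and $z_k$ is regular, Lemma 2.1(iv) also gives $\|d_{k+1}\|\le L\|d_k\|$ with an absolute constant $L\ge1$. (That part of the lemma does not use $\Omega\neq\emptyset$.)

Put $\tilde\mu_0=\mu_0$ and $\tilde\mu_k=\min\{\mu_{k-1},\mu_k\}$. Let $t^\perp$ be $t$ rotated by $\pi/2$, and let $\tau$ be the unit vector in the direction $(-b,1,0,a)$.

**Lemma 2.5** *Suppose that*

$$|\gamma_k-\gamma_*|\le\eta/2\quad(k\le N),\qquad\|d_k\|\le\eta^2\tilde\mu_k\sigma_k\quad(k<N).\tag{2.10}$$

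*Let $C\subset\mathbb R^3$ be the polyhedron defined by $h\ge\ell_N$ and*

$$h\ge\ell_k+\eta\theta_k\tilde\mu_k\,|\langle t_k^\perp,\bar z-\bar w_k\rangle|\qquad(0\le k<N).\tag{2.11}$$

*Then $\Omega\ne\emptyset$, both sequences are runs of Algorithm 2.2 for $C$, and all their iterates and predictors have $h>0$. Moreover,*

$$\|\Lambda z_0-\Lambda z_0'\|\ge|\langle\tau,d_N\rangle|,\qquad\|z_0-\Lambda z_0\|\le\frac2{\rho\theta_0\theta_N}.$$

*Proof* The point $(\xi,0,0,0)$ is a solution when $\xi$ is sufficiently negative. By (2.8), (2.10) and Lemma 2.4, every $z_k$ is regular.

For $k<N$ we have $e_k'-e_k=O(\|d_k\|)=O(\eta^3\sigma_k)$. We claim that

$$0\le h_k'-\ell_k(z_k')\le\tfrac74\theta_k\sigma_k\qquad(k\le N).$$

This holds for $k=0$ because $d_0$ has zero $h$-component. If it holds for some $k<N$, then Lemma 2.4(i) applies to the edge step with $\sigma=\sigma_k$, and the computation giving (2.8) proves it for $k+1$.

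Since $d_N=O(\eta^3\sigma_N)$, we have $\sigma_N'=(1+O(\eta^3))\sigma_N$ and $\gamma_N'=\gamma_N+O(\eta^3)$. Hence $z_N'$ and all later $z_k'$ are regular for $\ell_N$. Positivity of $h$ at all iterates and predictors follows from $h=\sigma/(\rho\theta)$ and the smallness of $\theta$.

*Step 1: feasibility.* Let $\mathcal G_j=\{w_j,w_j',z_{j+1},z_{j+1}'\}$. For $j<N$, this set lies within $O(\eta\sigma_j)$ of $w_j$. Fix $k<N$, and let $z\in\mathcal G_j$ with $j\ne k$. Summing the displacements in Lemma 2.4(i) gives

$$z-w_k=\pm r(\mathbf i+O(\eta)),\qquad r\ge(1-O(\eta))\sigma_k,$$

with the sign of $k-j$. In particular,

$$|s(z-w_k)|\ge\tfrac45\sigma_k,\qquad\|z-w_k\|\le2|s(z-w_k)|.\tag{2.12}$$

The break points $s_k$ decrease, and

$$s(w_k)-s_k=\tfrac12\sigma_k,\qquad s_{k-1}-s(w_k)=(\tfrac12+O(\eta))\sigma_k\le\tfrac35\sigma_k\quad(k\ge1).$$

Hence $\varphi=\max_{i\le N}\ell_i$ equals $\ell_j$ on $\mathcal G_j$ for every $j$. By Lemma 2.4(i), $h\ge\varphi$ on each $\mathcal G_j$.

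The slopes adjacent to $\theta_k$ differ from it by at least $\theta_k\tilde\mu_k$. For $z\in\mathcal G_j$ with $j\ne k$, (2.12) therefore gives

$$\varphi(z)-\ell_k(z)\ge\theta_k\tilde\mu_k\bigl(|s(z-w_k)|-\tfrac35\sigma_k\bigr)\ge\tfrac18\theta_k\tilde\mu_k\|z-w_k\|.$$

So the $k$th inequality (2.11) holds on $\mathcal G_j$.

It remains to check it on $\mathcal G_k$. It is an equality at $w_k$ and $w_k'$. At $z_{k+1}$ and $z_{k+1}'$, Lemma 2.4(i) gives $h-\ell_k\ge\rho\theta_k\sigma_k/2$, while the last term of (2.11) is $O(\eta\rho\theta_k\sigma_k)$. Thus every $\mathcal G_j$ lies in $S$, and the final projections have no effect.

*Step 2: the predictors.* Since $C\subset\{h\ge\ell_k\}$, a projection onto this half-space that belongs to $C$ is also the projection onto $C$. This covers all face steps.

In an edge step, $\tilde x_k'-u_k'$ is orthogonal to $\mathcal E_k$ and differs from the vector in (2.7) by $O(\|d_k\|)$. Hence

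$$\tilde x_k'-u_k'=\lambda'(\theta_k,b\theta_k,-1)+\lambda''(t_k^\perp,0),\qquad\theta_k\lambda'\ge\sigma_k/2,\quad\lambda''=O(\eta^2\tilde\mu_k\sigma_k).$$

Thus $|\lambda''|\le\eta\theta_k\tilde\mu_k\lambda'$. The vector is therefore a nonnegative combination of the outer normals of the two half-spaces in the $k$th inequality (2.11). Both are active at $u_k'\in C$, so $u_k'=P_C\tilde x_k'$.

*Step 3: the limits.* For $k\ge N$, Lemma 2.1(i) gives

$$D_k,D_k'\in\operatorname{ran}G^*+\mathbb R(\theta_N,b\theta_N,-1,0)\subset\tau^\perp .$$

Hence $\langle\tau,d_k\rangle$ is constant for $k\ge N$, which proves the first bound.

At $\Lambda z_0$ we have $h=0$, and regularity gives $\ell_N(\Lambda z_0)=0$. Also $\varphi(z_0)=\ell_0(z_0)\le h_0=1/(\rho\theta_0)$, and $\varphi$ has slope at least $\theta_N$ as a function of $s$. So $s(z_0-\Lambda z_0)\le1/(\rho\theta_0\theta_N)$. The second bound follows from $z_0-\Lambda z_0=\sum_k\sigma_k(\mathbf i+O(\eta))$. □

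Multiplying $C$ and the starting points by a positive number multiplies the runs by the same number. We use this to normalize the examples.

### 2.2 Hybrid projected Landweber algorithm

For Algorithm 2.1, two runs can separate only while at least one of them slows down. This gives a Hölder estimate.

**Theorem 2.1** *For Algorithm 2.1, let $\rho\|G\|^2\le q<1/2$ and $p=q/(1-q)$. If $\operatorname{dist}(z_0,\Omega)\le R$ and $\|z_0-z_0'\|\le\varepsilon\le R$, then*

$$\|\Lambda z_0-\Lambda z_0'\|\lesssim R\Bigl(\frac\varepsilon R\Bigr)^{\vartheta},\qquad\frac1\vartheta=1+\frac{24p}{(1-p)^3(1+p)}.$$

*Proof* Put $M=K^{-1}-I$. Then $0\le M\le pI$, $M\le2\rho G^*G$ and

$$\lambda_n:=\alpha_n-1=\|M^{1/2}\hat D_n\|^2\le p<1,$$

with $\lambda_n=0$ if $D_n=0$. Let $k=p/(1-p^2)$ and $l=(1-p)^2/12$. We first prove that

$$\|z_{n+1}-z_{n+1}'\|\le e^{k(\lambda_n+\lambda_n')}\|z_n-z_n'\|,\qquad\|g_{n+1}\|\le e^{-l\lambda_n}\|g_n\|\quad(n\ge1).\tag{2.13}$$

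For the first inequality, put $d=z_n-z_n'$ and $X=D_n-D_n'$. By symmetry we may assume that $\|D_n'\|\le\|D_n\|$. By (2.1),

$$|\alpha_n-\alpha_n'|\,\|D_n'\|\le\sqrt{2p(\lambda_n+\lambda_n')}\,\|X\|.$$

By Lemma 2.1(iii), $\|d-\alpha_nX\|^2+(1-p^2)\|X\|^2\le\|d\|^2$. The triangle and Cauchy–Schwarz inequalities now give

$$\|z_{n+1}-z_{n+1}'\|^2\le\bigl(1+2k(\lambda_n+\lambda_n')\bigr)\|d\|^2.$$

For the second inequality, note that $w_n\in S$ and that $\alpha_n$ minimizes $\|e_n-\alpha D_n\|$ over $\alpha$. Hence

$$\|\nu_{n+1}\|\le\operatorname{dist}(z_n-\alpha_nD_n,S)\le\|e_n-\alpha_nD_n\|\le\|e_n-D_n\|=\|MD_n\|.$$

It follows that

$$\|M^{1/2}V_n\|\ge(1-p)\|M^{1/2}D_n\|\ge(1-p)\sqrt{\lambda_n}\,\|V_n\|.$$

On the other hand, $-\alpha_nV_n=\Delta w_n+K^{-1}\Delta D_n$ with $1\le\alpha_n\le2$ and $\|K^{-1}\|\le2$. By (2.2),

$$\begin{aligned}\|M^{1/2}V_n\|^2&\le\bigl(\sqrt{2\rho}\,\|G\Delta w_n\|+2\|M^{1/2}\Delta D_n\|\bigr)^2\\&\le6\bigl(\rho\|G\Delta w_n\|^2+\|M^{1/2}\Delta D_n\|^2\bigr)\le6\bigl(\|V_n\|^2-\|g_{n+1}\|^2\bigr).\end{aligned}$$

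Since $\|V_n\|\le\|g_n\|$, this proves (2.13).

Define $t\ge0$ by $e^{(2k+l)t}=R/\varepsilon$. Then

$$\varepsilon e^{2kt}=Re^{-lt}=R(\varepsilon/R)^\vartheta=:r.$$

Let $m\ge1$ be the first index at which one of the sums $\sum_{1\le n<m}\lambda_n$ and $\sum_{1\le n<m}\lambda_n'$ is at least $t$. If there is no such index, then $\|z_n-z_n'\|\lesssim r$ for all $n$, and we are done.

Otherwise both sums are at most $t+1$, so $\|z_n-z_n'\|\lesssim r$ for $n\le m+1$. Both starting points are within $2R$ of $\Omega$, so we may assume that the first sum reaches $t$. Then $\|g_{m+1}\|\le\|g_m\|\lesssim r$, and

$$\|g_{m+1}'\|\le\|D_m'\|\le2\|g_m\|+\|z_m-z_m'\|\lesssim r.$$

Apply Lemma 2.3 at the index $m+1$. □

For $\|A\|,\|B\|\le1$ and small $\rho$, the choice $q=2\rho$ gives $\vartheta\ge1-O(\rho)$. A loss of this order in the exponent does occur.

**Theorem 2.2** *There are absolute constants $c_1,\rho_0>0$ with the following property. For each $\rho\in(0,\rho_0]$ there is $c>0$ such that, for every $\varepsilon\in(0,1/2]$, problem* (2.4) *with $a=0$ admits a polyhedron $C$ and points $z_0,z_0'$ for which Algorithm 2.1 satisfies*

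$$\|z_0-\Lambda z_0\|\le1,\qquad\|z_0-z_0'\|\le\varepsilon,\qquad\|\Lambda z_0-\Lambda z_0'\|\ge c\,\varepsilon^{1-c_1\rho}.$$

*Proof* Here $b=\gamma_*=0$ and $\tau=(0,1,0,0)$. Put

$$\Gamma(\psi)=\tfrac\eta4\sqrt{2+\sin2\psi},\qquad W=\Gamma^2/(1+\Gamma^2)^2 .$$

Since $W$ is a strictly increasing function of $\sin2\psi$, the mean value $\kappa$ of $W(\psi)\sin2\psi$ is positive. It is an absolute constant smaller than $\eta^2$.

Let $\rho$ be sufficiently small, and take

$$\theta_0=\rho^3,\qquad\gamma_0=\Gamma(0),\qquad\psi_k=\kappa\rho k,\qquad t_k=(\cos\psi_k,\sin\psi_k).$$

Choose $\mu_k$ so that $\gamma_{k+1}=\Gamma(\psi_{k+1})$. Since $y_{k+1}=(1-\alpha_k\rho(1-\rho))y_k$, this means

$$1-\mu_k=\bigl(1-\alpha_k\rho(1-\rho)\bigr)(1+O(\theta_k^2))\,\Gamma(\psi_k)/\Gamma(\psi_{k+1}).$$

As $\log\Gamma$ is $1$-Lipschitz, we get $\rho/2\le\mu_k\le2\rho$. Hence the first condition in (2.10) holds, and

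$$\sigma_k\ge e^{-3\rho k},\qquad\theta_k\ge\rho^3e^{-3\rho k}\qquad(k\le N).$$

Write $d_k=X_k\,(t_k+p_kt_k^\perp,\ p_k',\ p_k'')$, starting from

$$X_0=\rho^4e^{-4\rho N},\qquad p_0=-\kappa\rho,\qquad p_0'=p_0''=0.$$

We prove by induction that, for $k\le N$,

$$0<X_k\le e^{\rho k}X_0,\qquad|p_k+\kappa\rho|\le\rho^{3/2},\qquad|p_k'|,|p_k''|\le\rho.\tag{2.14}$$

These bounds give $\|d_k\|\le2\rho^4\sigma_k$, and thus the second condition in (2.10).

For $a=0$ we have

$$H(t)z=\bigl(\langle\bar z,t^\perp\rangle t^\perp,\ (1-\rho)h,\ \rho(1-\rho)y\bigr),\qquad\alpha(D)=1+\frac\rho{1-\rho}\,\frac{D_h^2+D_y^2}{\|D\|^2}.$$

By (2.6), $D_k/\sigma_k=D^\circ+O(\rho^3)$, where $D^\circ=(1,0,0,g)$ and $g=-(1-\rho)\gamma_k$. Also

$$\nabla\alpha(D^\circ)=\frac{2\rho}{1-\rho}\,\frac{(-g^2,0,0,g)}{(1+g^2)^2}.$$

Assume (2.14) for some $k<N$, and put $Y=H(t_k)d_k/X_k$. Then

$$\langle\nabla\alpha(D^\circ),Y\rangle=-2\kappa\rho^2W(\psi_k)\sin\psi_k+O(\rho^{5/2}),$$

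and (2.9) becomes

$$d_{k+1}/X_k=d_k/X_k-\alpha(D^\circ)Y-\langle\nabla\alpha(D^\circ),Y\rangle D^\circ+O(\rho^3).$$

The $(\xi,\chi)$-part of this vector is

$$\bigl(1+\kappa\rho^2W(\psi_k)\sin2\psi_k+O(\rho^{5/2})\bigr)t_k+O(\rho^2)\,t_k^\perp .$$

Its $h$-component is $O(\rho^2)$. Its $y$-component has modulus at most

$$(1-\rho/2)\rho+2\kappa\rho^2+O(\rho^{5/2})\le(1-\rho/4)\rho.$$

Rotating the frame by $\kappa\rho$, we find $p_{k+1}=-\kappa\rho+O(\rho^2)$ and

$$X_{k+1}/X_k=1+\rho^2\bigl(\kappa W(\psi_k)\sin2\psi_k-\tfrac12\kappa^2\bigr)+O(\rho^{5/2}).\tag{2.15}$$

This proves (2.14) for $k+1$.

The coefficient of $\rho^2$ in (2.15) is a smooth periodic function of $\psi_k$ with mean $\kappa^2/2$. Comparing its sum with an integral gives

$$\log(X_N/X_0)=\rho^2N\bigl(\tfrac12\kappa^2+O(\rho^{1/2})\bigr)+O(\rho/\kappa)\ge\tfrac14\kappa^2\rho^2N-1.$$

Choose the least $N$ with $e^{-7\rho N}\le\varepsilon$ and $|\sin\psi_N|\ge1/2$. Then $e^{-7\rho N}$ is at least a constant multiple of $\varepsilon$, and $|\langle\tau,d_N\rangle|\ge X_N/4$.

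Apply Lemma 2.5 and divide all lengths by $2\rho^{-7}e^{3\rho N}$. The first two assertions follow. The distance between the limits is at least a constant, depending on $\rho$, times $e^{-7\rho N+\kappa^2\rho^2N/4}$. This proves the theorem with $c_1=\kappa^2/28$. □

### 2.3 Hybrid alternating CQ-algorithm

**Theorem 2.3** *For Algorithm 2.2, let $\rho\|U\|\le q<1/3$. If $\operatorname{dist}(z_0,\Omega)\le R$ and $\|z_0-z_0'\|\le\varepsilon\le R/2$, then*

$$\|\Lambda z_0-\Lambda z_0'\|\lesssim\frac R{\log(R/\varepsilon)}.$$

*Proof* By Lemmas 2.1–2.3, the left side is $\lesssim7^m\varepsilon+R/m$ for every $m\ge1$. Take $m=\lceil\frac14\log(R/\varepsilon)\rceil$, so that $7^m\varepsilon\le7\sqrt{R\varepsilon}$. □

We now show that this bound is attained. For Algorithm 2.1 the function $\alpha$ is constant on $\ker G$, but for Algorithm 2.2 it need not be. As a result, a full turn of the edges can amplify $d_k$ while the run keeps an almost constant speed.

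Let $a=1$. By (2.5) and (2.6), the value of $D/\sigma$ at $\gamma=\gamma_*$ tends, as $\theta\to0$, to

$$D_*=(1,b/2,0,b/2)\in\ker G.$$

**Lemma 2.6** *Let $a=1$ and $0<\rho<1/2$. There are $b\in(0,\eta]$, unit vectors $t_0,\dots,t_{m-1}$, a number $\varepsilon_0>0$ and a set $\mathcal K\supset\mathbb R\tau$ such that:*

(i) *$|\langle\tau,d\rangle|\ge\|d\|/3$ for $d\in\mathcal K$;*

(ii) *if $\|L_k-(I-F'(D_*)H(t_k))\|\le\varepsilon_0$ for all $k<m$, then $L_{m-1}\cdots L_0$ maps $\mathcal K$ into itself and at least doubles the norm of each vector in $\mathcal K$.*

*Proof* For a unit vector $t=(t',t'')$, put $r(t)=(t',t'',0,t'')$. These vectors represent all directions in the plane $\ker G$.

By Lemma 2.1(i), $H(t)$ has kernel $\mathbb Rr(t)$ and range contained in $r(t)^\perp$. By Lemma 2.1(iii),

$$\|d-H(t)d\|^2\le\|d\|^2-(2\underline\alpha-1)\|H(t)d\|^2 .$$

By compactness, the norm of $I-H(t)$ on $r(t)^\perp$ is bounded by a number less than $1$, independent of $t$ and $b$.

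Put $J=F'(D_*)$. Since $U\mathbf i=U^*\mathbf i=0$, we have $F'(\mathbf i)=I$, so $J\to I$ as $b\to0$. Fix $b>0$ so small that $\langle J^{-1}d,d\rangle>0$ for $d\ne0$ and that $I-H(t)J$ has norm less than $1$ on $r(t)^\perp$ for every $t$.

The map $I-JH(t)$ fixes $r(t)$, and $(I-JH(t))J=J(I-H(t)J)$. Its powers therefore converge to the projection onto $\mathbb Rr(t)$ along $J(r(t)^\perp)$, namely

$$\Pi_td=\frac{\mathfrak b(d,r(t))}{\mathfrak b(r(t),r(t))}\,r(t),\qquad\mathfrak b(d,r):=\langle J^{-1}d,r\rangle .$$

We claim that $\mathfrak b$ is not symmetric on $\ker G$. Evaluate $\alpha$ and $\nabla\alpha$ at $D_*$. By homogeneity, $\nabla\alpha\perp D_*$, so

$$\mathfrak b(d,r)=\alpha^{-1}\langle d,r\rangle-\alpha^{-2}\langle\nabla\alpha,d\rangle\langle D_*,r\rangle .$$

Symmetry on $\ker G$, tested with $r=D_*$, would force $\nabla\alpha\perp\ker G$. However, (2.5) gives

$$\alpha(1,c,0,c)=1+\frac{\rho(1-2\rho)}{(1-\rho)^2}\cdot\frac{c^2}{1+2c^2},$$

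whose derivative at $c=b/2$ is positive. This proves the claim.

Use the symmetric part of $\mathfrak b$ as an inner product on $\ker G$. For this inner product, let $r_0,\dots,r_n=r_0$ be unit vectors with $r_0\in\mathbb R\tau$ and successive angles $2\pi/n$. With the appropriate orientation,

$$\mathfrak b(r_{j-1},r_j)=\cos(2\pi/n)+\kappa\sin(2\pi/n),$$

where $\kappa>0$ comes from the antisymmetric part and is independent of $n$. For large $n$ this number exceeds $1$.

Compose the projections $\Pi_t$ onto $\mathbb Rr_1,\dots,\mathbb Rr_n$ in this order, and repeat the cycle sufficiently often. We obtain an operator

$$\Pi d=\lambda f(d)\tau,\qquad f\text{ linear},\quad f(\tau)=1,\quad\lambda\ge4 .$$

In the original norm, let $\mathcal K=\{d:\|d-f(d)\tau\|\le|f(d)|/2\}$. For $d\in\mathcal K$ we have $|\langle\tau,d\rangle|\ge|f(d)|/2$ and $\|d\|\le3|f(d)|/2$. This proves (i), and it shows that $\|\Pi d\|\ge\frac83\|d\|$.

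Since $\Pi d$ lies on the axis of $\mathcal K$, every operator sufficiently close to $\Pi$ preserves $\mathcal K$ and at least doubles norms there. Replace each factor $\Pi_t$ by a sufficiently high power of $I-JH(t)$. This defines the list $t_0,\dots,t_{m-1}$, and (ii) follows by continuity. □

**Theorem 2.4** *For each $\rho\in(0,1/2)$ there is $c>0$ such that, for every $\varepsilon\in(0,1/2]$, problem* (2.4) *with $a=1$ admits a polyhedron $C$ and points $z_0,z_0'$ for which Algorithm 2.2 satisfies*

$$\|z_0-\Lambda z_0\|\le1,\qquad\|z_0-z_0'\|\le\varepsilon,\qquad\|\Lambda z_0-\Lambda z_0'\|\ge\frac c{\log(1/\varepsilon)}.$$

*Consequently, $\omega_2(\varepsilon)\asymp1/\log(1/\varepsilon)$ for each $\rho\in(0,1/5]$.*

*Proof* Fix the objects of Lemma 2.6, and extend $(t_k)$ periodically. In this proof, constants implied by $\lesssim$ depend only on $\rho$ and these objects. Let $c_0\in(0,1)$ be sufficiently small, and let $n$ be any integer with $2^{-n}<c_0$. Take

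$$\theta_0=c_0/\sqrt n,\qquad\gamma_0=\gamma_*,\qquad d_0=2^{-n}\tau,\qquad\mu_k=2L\eta^{-2}\|d_k\|.$$

Since $d_k$ is known before $\mu_k$ is needed, this defines the sequences recursively. We stop changing the ramp at the first multiple $N$ of $m$ for which $\|d_N\|\ge c_0$.

Suppose that $j$ periods have been completed, that each has kept $d$ in $\mathcal K$ and at least doubled its norm, and that $\|d_{jm}\|<c_0$. Then $j<n$. Proceed through the next period one step at a time. The doubling and the bound $\|d_{k+1}\|\le L\|d_k\|$ give, for $k\le(j+1)m$,

$$\sum_{i\le k}(\|d_i\|+\mu_i)\lesssim c_0,\qquad\sum_{i<k}\theta_i^2\le mc_0^2 .$$

By (2.8),

$$|\sigma_k-1|+|\gamma_k-\gamma_*|\lesssim c_0,$$

with constants independent of $j$ and $n$. For small $c_0$, the points $z_k$ thus remain regular, $\mu_k\le\eta$, and $\|D_k-D_*\|\lesssim c_0$. The matrices in (2.9) are then within $\varepsilon_0$ of $I-F'(D_*)H(t_k)$. By Lemma 2.6, the next period also keeps $d$ in $\mathcal K$ and at least doubles its norm.

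It follows that $N\le mn$ and $|\langle\tau,d_N\rangle|\ge c_0/3$. For small $c_0$, the same estimates give

$$\sigma_k\ge1/2,\qquad|\gamma_k-\gamma_*|\le\eta/2\quad(k\le N),\qquad\theta_N\ge\theta_0/2.$$

Also $\tilde\mu_k\ge2\eta^{-2}\|d_k\|$, so (2.10) holds. Lemma 2.5 gives

$$\|z_0-z_0'\|=2^{-n},\qquad\|\Lambda z_0-\Lambda z_0'\|\ge c_0/3,\qquad\|z_0-\Lambda z_0\|\le\frac{4n}{\rho c_0^2}.$$

Take the least admissible $n$ with $2^{-n}\le\varepsilon$, and divide all lengths by $4n/(\rho c_0^2)$. This proves the lower bound.

For $\rho\le1/5$ and $\|A\|,\|B\|\le1$ we have $\rho\|U\|\le(1+\sqrt5)/10<1/3$, so Theorem 2.3 gives the matching upper bound. □

In Theorem 2.4 the polyhedron depends on $\varepsilon$. With one more dimension, the examples can be combined in a single problem.

**Theorem 2.5** *Let $0<\rho<1/2$, and let $\varpi:(0,1)\to(0,\infty)$ satisfy $\varpi(\varepsilon)\log(1/\varepsilon)\to0$ as $\varepsilon\to0$. There is a problem with $C\subset\mathbb R^4$ compact, $H_2=Q=\mathbb R$ and $\|A\|=\|B\|=1$, and there are bounded sequences of starting points $p_j\ne p_j'$ with $\|p_j-p_j'\|\to0$, such that Algorithm 2.2 satisfies*

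$$\frac{\|\Lambda p_j-\Lambda p_j'\|}{\varpi(\|p_j-p_j'\|)}\to\infty .$$

*In particular, $\Lambda$ can fail, on a bounded set, to be Hölder continuous for every exponent.*

*Proof* Choose $\varepsilon_j\le1/2$ so that $\varpi(\varepsilon)\log(1/\varepsilon)\le8^{-j}/j$ for all $\varepsilon\le\varepsilon_j$. Take the example of Theorem 2.4 for $\varepsilon_j$. Translate it by $-\Lambda z_0\in\ker G$, which commutes with the algorithm, and scale it by $8^{-j}$. Call the resulting polyhedron $C_j$. For its two runs, the ratio in the statement is at least $cj$.

Since $0$ is a solution, (2.3) and Lemma 2.1 show that the iterates and predictors of both runs have norm $O(8^{-j})$. They also have $h>0$. By (2.11) and $0\in C_j$, the set $C_j$ is defined by inequalities $h\ge\theta'\xi+\theta''\chi-c'$ with $|\theta''|\le\theta'$ and $c'\ge0$. Hence

$$C_j\supset\{h\ge0,\ \xi\le-|\chi|\}.\tag{2.16}$$

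Replace the coordinate $\xi$ by $X\in\mathbb R^2$, and let $A(X,\chi,h)=(\chi,h)$. Put $o_j=(\cos2^{-j},\sin2^{-j})$ and

$$\hat C_j=\{(X,\chi,h):(\langle X,o_j\rangle-1,\chi,h)\in C_j\}.$$

The substitution $X=(1+\xi)o_j$ maps the two runs for $C_j$ isometrically to runs for the cylinder $\hat C_j$. For $i\ne j$, their iterates and predictors satisfy

$$\langle X,o_i\rangle-1\le\cos(2^{-j-1})-1+O(8^{-j})\le-|\chi|,$$

provided that $j\ge j_0$ for a sufficiently large $j_0$. By (2.16), their $H_1$-components lie in $\hat C_i$.

Let $C$ be the intersection of $\bigcap_{j\ge j_0}\hat C_j$ with the closed ball of radius $2$ about the origin. Every projection onto $\hat C_j$ in the $j$th pair of runs belongs to $C\subset\hat C_j$, so it is also the projection onto $C$. All these runs are therefore runs for $C$.

For the last assertion, take $\varpi(\varepsilon)=1/\log^2(1/\varepsilon)$. □

**Remark 2.3** When $q<1/3$, the condition on $\varpi$ is the natural limit: for a fixed finite-dimensional problem, the modulus of continuity of $\Lambda$ on a bounded set is $o(1/\log(1/\varepsilon))$. Indeed, by (2.3) and Dini's theorem, $\operatorname{dist}(T^kz,\Omega)\to0$ uniformly on compact sets. Apply Theorem 2.3 to $T^kz$ and $T^kz'$, let $\varepsilon\to0$, and then let $k\to\infty$.

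**Remark 2.4** The experiments in [1, Example 4.1] have $\rho\|U\|\le0.26$ for both algorithms, so Theorems 2.1 and 2.3 cover them. We have not proved upper bounds for $q\ge1/2$ and $q\ge1/3$, respectively, or for variable step sizes. For Algorithm 2.1 we have determined the order of the loss in the Hölder exponent, but not its exact value.

## 3 Applications

### 3.1 The split feasibility problem

The case $H_3=H_2$, $B=I$ of (SEP) is

$$\text{(SFP)}\quad\text{find }x\in C\text{ with }Ax\in Q.$$

In this case Algorithm 2.2 becomes Algorithm 3.1 of [1].

**Theorem 3.1** *Let $0<\rho\le1/5$. The estimate $\omega_2(\varepsilon)\asymp1/\log(1/\varepsilon)$ remains true when the supremum is restricted to split feasibility problems. It remains true even for the fixed data $A(\xi,\chi,h)=(\chi,h)$ and $Q=\mathbb R\times\{0\}$, with $C\subset\mathbb R^3$ polyhedral.*

*Proof* For these data, start with $y\in Q$. The second coordinates of $y$, of $v$ and of the block $(1-\rho)(y-v)$ of $D$ remain zero. Deleting them gives Algorithm 2.2 for (2.4) with $a=1$. Apply Theorems 2.3 and 2.4. □

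### 3.2 Linear inverse problem

Consider the consistent problem

$$\text{(IV)}\quad\text{find }x\in C\text{ with }Ax=f.$$

Algorithm 3.2 of [1] uses $u=P_C[x-\rho A^*(Ax-f)]$ and $D=(I-\rho A^*A)(x-u)$, followed by the same correction step.

**Theorem 3.2** *If $\rho\|A\|^2\le q<1/2$, the limit map of this algorithm satisfies the Hölder estimate of Theorem 2.1. For $0<\rho\le\rho_0$, no exponent greater than $1-c_1\rho$ is valid with a constant independent of $C$, even for polyhedra $C\subset\mathbb R^4$, $f=0$ and a fixed operator of norm one.*

*Proof* After translation by a solution we have $f=0$. The method is then Algorithm 2.1 with $H_2=\{0\}$, so Theorem 2.1 applies. Conversely, Algorithm 2.1 for (2.4) with $a=0$ is this method for the set $C\times\mathbb R$ and the operator $(\xi,\chi,h,y)\mapsto(-y,h)$. Apply Theorem 2.2. □
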